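# An Under-Relaxed Geometric Gaussian Kaczmarz Method with a Dimension-Free Rate for Well-Conditioned Sparse Systems of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

For consistent systems of $m$ equations with bounded condition number, the convergence theorem of the geometric Gaussian Kaczmarz (GGK) method guarantees relative error $\epsilon$ after $O(m\ln(1/\epsilon))$ iterations. We show that multiplying the step by a sufficiently small constant reduces this to $O(\ln(m/\epsilon))$, provided that the sparsity graph has subexponential growth and the row norms are comparable. The result holds for every greedy parameter $\eta\in(0,1)$ and for matrices of any shape and rank. The constants are large, but depend only on $\eta$, the conditioning and the growth of the graph. The logarithmic dependence on $m$ is optimal. Without under-relaxation, the method can need $\Omega(m)$ iterations on well-conditioned matrices with at most two nonzero entries in each row and column.

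**Keywords:** Gaussian Kaczmarz, Greedy Block, Under-Relaxation, Sparse Matrix, Convergence Rate

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

with nonzero rows $A^{(i)}$ and least-norm solution $x^*=A^\dagger b$. The Kaczmarz method [2] projects the iterate $x_k$ onto one equation at a time. The distance to the $i$th hyperplane and the largest such distance are

$$d_i^k=\frac{|b^{(i)}-A^{(i)}x_k|}{\|A^{(i)}\|_2},\qquad M_k=\max_i d_i^k .$$

For randomly chosen rows, Strohmer and Vershynin [3] obtained the mean-square convergence factor $1-\sigma_{\min}^2/\|A\|_F^2$, where $\sigma_{\min}$ is the smallest nonzero singular value. Greedy choices give better factors; see Bai and Wu [4], Nutini *et al.* [5] and Su *et al.* [6]. For residual-weighted relaxation, Coleman [7] recently expressed the gain through the concentration of the current residual.

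Niu and Zheng [8] used all rows of the block

$$\tau_k=\{i:\ (d_i^k)^2\ge\eta M_k^2\},\qquad 0<\eta\le1.\tag{2}$$

Chen and Huang [9] avoided pseudoinverses of greedy blocks by a step modeled on the Gaussian Kaczmarz method [10]. The GGK method of Wen, Yin, Liao and Huang [1] combines this step with (2). Their main theorem is the estimate

$$\|x_{k+1}-x^*\|_2^2\le\left(1-\eta\,\frac{\|A_{\tau_k}\|_F^2}{\|A_{\tau_k}\|_2^2}\,\frac{\sigma_{\min}^2}{\|A\|_F^2}\right)\|x_k-x^*\|_2^2 .\tag{3}$$

The closest later work is that of Xiao, Yin and Zheng [11]. They allow other row norms in (2), and state a bound of the same form with the rows of $\tau_{k-1}$ removed from $\|A\|_F^2$.

These bounds do not control the size of the blocks. For fixed $\eta$ and a bounded condition number, they guarantee only $O(m\ln(1/\epsilon))$ iterations. Counts without the factor $m$ are known for full-gradient methods and for random blocks of a prescribed large size [12]. Under rule (2), however, one large residual can exclude almost every row from the block.

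In this paper we remove the factor $m$ for a class of sparse matrices that includes banded matrices with normalized rows and bounded bandwidth and condition number. The block and the direction are those of GGK, and the step is multiplied by a constant $\omega$. Theorem 1 shows that, for every $\eta<1$ and all sufficiently small $\omega$, the convergence factor is independent of $m$ and $n$. Relaxation parameters are standard [12] [13], but the one-step estimate favors $\omega=1$, so this gain cannot be seen from a single step. Theorem 2 gives a much better constant for small $\eta$ and full row rank. Theorem 3 shows that the factor $m$ cannot in general be removed when $\omega=1$.

Several tools in the proof are classical. Inequality (7) below uses the polynomial approximation argument of Demko, Moss and Smith [14]; see also [15]. Exponential weights go back at least to Combes and Thomas [16], and are used on graphs of subexponential growth in [17]. Recording the total update of each row is analogous to the odometer of a sandpile [18]. The main new ingredients are Steps 3 and 4 of the proof, which control a threshold that moves both up and down.

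Section 2 contains the algorithm and its convergence analysis. Section 3 gives examples that show the limits of the results, and Section 4 concludes.

## 2. An Under-Relaxed Geometric Gaussian Kaczmarz Algorithm

The method is listed as Algorithm 1. For $\omega=1$ it is the GGK method of [1].

**Algorithm 1.** Under-relaxed GGK.

**Data:** $A$, $b$, $x_0\in\operatorname{range}(A^{\mathrm T})$, $\eta\in(0,1]$, $\omega\in(0,1]$.

For $k=0,1,\dots$:

1. Compute $r_k=b-Ax_k$, and stop if $r_k=0$.
2. Determine $\tau_k$ by (2).
3. Set $\zeta_{k,i}=r_{k,i}$ for $i\in\tau_k$, and $\zeta_{k,i}=0$ otherwise.
4. Set $\alpha_k=\omega\|\zeta_k\|_2^2/\|A^{\mathrm T}\zeta_k\|_2^2$ and $x_{k+1}=x_k+\alpha_kA^{\mathrm T}\zeta_k$.

Since $\zeta_k^{\mathrm T}r_k=\|\zeta_k\|_2^2$, we have

$$\|x_{k+1}-x^*\|_2^2=\|x_k-x^*\|_2^2-(2-\omega)\alpha_k\|\zeta_k\|_2^2 .\tag{4}$$

Thus (3) holds for every consistent system with $\eta$ replaced by $\omega(2-\omega)\eta$.

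The *graph of $A$* has the rows and columns as vertices, and joins row $i$ to column $j$ when $A_{ij}\ne0$. Fix $\kappa\ge1$ and a nondecreasing function $V\ge1$ with $R^{-1}\ln V(R)\to0$ as $R\to\infty$. Let $\mathcal A(\kappa,V)$ be the set of nonzero matrices, of all sizes and ranks, with the following properties.

- **(H1)** Every ball of radius $R$ in the graph of $A$ has at most $V(R)$ vertices.
- **(H2)** All nonzero singular values and all row norms of $A$ are at least $\|A\|_2/\kappa$.

A fixed bandwidth gives a linear $V$, and a fixed stencil on a grid in $\mathbb R^d$ gives a polynomial $V$. For full row rank, (H2) only says that $\operatorname{cond}(A)=\|A\|_2/\sigma_{\min}\le\kappa$. In general, normalizing the rows of a matrix satisfying (H1) gives (H2) with $\kappa=\sqrt{V(1)}\operatorname{cond}(A)$. Indeed, the normalized matrix has norm at most $\sqrt{V(1)}$ and nonzero singular values at least $1/\operatorname{cond}(A)$.

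**Theorem 1.** *Let $0<\eta<1$. There are positive constants $\omega_0,T,C$, depending only on $\eta,\kappa,V$, with the following property. If $A\in\mathcal A(\kappa,V)$, the system (1) is consistent and $0<\omega\le\omega_0$, then Algorithm 1 satisfies*

$$\begin{aligned}M_k&\le C\rho^kM_0,\\ \|x_k-x^*\|_\infty&\le C\rho^k\|x_0-x^*\|_\infty,\\ \|x_k-x^*\|_2&\le C\sqrt m\,\rho^k\|x_0-x^*\|_2,\end{aligned}\tag{5}$$

*where $\rho=2^{-\omega/T}$. In particular, $\lceil (T/\omega)\log_2(C\sqrt m/\epsilon)\rceil$ iterations give relative Euclidean error at most $\epsilon\in(0,1)$.*

**Proof.** Scaling $A$ and $b$ together does not change the iterates, so assume $\|A\|_2=1$. We may assume $x_0\ne x^*$, and by homogeneity that $M_0=1$. Write

$$\theta=\sqrt\eta,\quad t_k=\theta M_k,\quad e_k=x^*-x_k,\quad u_k=\alpha_k\zeta_k,\quad G=AA^{\mathrm T},\quad D=V(1),$$

and $a_i=\|A^{(i)}\|_2\in[1/\kappa,1]$. Then $r_k=Ae_k$ and $e_{k+1}=e_k-A^{\mathrm T}u_k$. Each row and column of $A$ has at most $D$ nonzero entries, and hence $\ell_1$ norm at most $\sqrt D$. Also,

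$$\|r_k\|_\infty\le M_k\le\sqrt D\,\|e_k\|_\infty .$$

For a vertex $o$ and $0<\gamma\le1/4$, the *weights with center $o$ and exponent $\gamma$* are $\psi_v=\exp(-\gamma\operatorname{dist}(o,v))$. They vanish outside the component of $o$, and satisfy

$$\sum_v\psi_v\le W(\gamma):=\sum_{R\ge0}V(R)\exp(-\gamma R)<\infty,\qquad |\psi_v-\psi_w|\le3\gamma\psi_v\ \text{ if }\operatorname{dist}(v,w)\le2 .\tag{6}$$

In particular, $\psi_w\le2\psi_v$ when $\operatorname{dist}(v,w)\le2$.

*Step 1. Matrix inequalities and constants.* Every $z\in\operatorname{range}(A^{\mathrm T})$ satisfies

$$z=\sum_{l\ge0}(I-A^{\mathrm T}A)^lA^{\mathrm T}(Az).$$

The matrix $(I-A^{\mathrm T}A)^lA^{\mathrm T}$ has spectral norm at most $(1-\kappa^{-2})^l$ and at most $V(2l+1)$ nonzero entries per row. Therefore

$$\|z\|_\infty\le K\|Az\|_\infty,\qquad K=\sum_{l\ge0}(1-\kappa^{-2})^l\sqrt{V(2l+1)}\in[1,\infty).\tag{7}$$

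Next, suppose that $0<c\le1$, $h>0$, $z\in\mathbb R^n$ and $u\in\mathbb R^m$ satisfy

$$c\|z\|_\infty\le h,\qquad u_i(Az)_i\ge h|u_i|\quad\text{for all }i.\tag{8}$$

Take weights with any center and exponent $\gamma_c=c/(6\sqrt D)$. By (6),

$$\sum_j\psi_jz_j(A^{\mathrm T}u)_j\ge\sum_i\psi_i|u_i|\left(h-3\gamma_c\sqrt D\|z\|_\infty\right)\ge\frac h2\sum_i\psi_i|u_i| .\tag{9}$$

Centering at a row $o$ gives

$$|u_o|\le\frac2c\sum_j\exp(-\gamma_c\operatorname{dist}(o,j))\,|(A^{\mathrm T}u)_j|.$$

The exponential kernel has row and column sums at most $W(\gamma_c)$, so its spectral norm is at most $W(\gamma_c)$. Thus (8) implies, whatever the rank of $A$,

$$\|A^{\mathrm T}u\|_2\ge\frac{c}{2W(\gamma_c)}\|u\|_2 .\tag{10}$$

Define, in this order,

$$c_1=\frac{\theta}{\kappa K},\quad W_1=W(\gamma_{c_1}),\quad H=K\sqrt{DW_1},\quad Y=\frac{4\kappa K^2W_1}{\theta},\quad c_2=\frac{c_1}{4H},\quad \nu=\frac{c_2}{2W(\gamma_{c_2})},$$

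$$\lambda=\frac{\nu^2}{1+8\kappa Y/\theta},\qquad W_2=W\!\left(\frac{\lambda}{12D}\right),\qquad \delta=\frac{\lambda(1-\theta)}{44\sqrt{W_2}},\qquad \omega_0=\frac{\nu^2\delta}{2DH}.$$

Note that $H\ge1$ and $\delta\le\lambda\le\nu\le\theta/(4\kappa)$.

Put $h_k=t_k/\kappa$. By (2) and (7), condition (8) holds for $z=e_k$, $u=\zeta_k$, $h=h_k$ and every $c\le c_1$. Applying (10) with $c=c_2$ gives

$$\omega\le\alpha_k\le\frac{\omega}{\nu^2}\le\frac{\delta}{2DH}.\tag{11}$$

Moreover,

$$\|A^{\mathrm T}u_k\|_\infty\le\sqrt D\,\alpha_kM_k,\qquad |M_{k+1}-M_k|\le D\alpha_kM_k.\tag{12}$$

In particular, every $M_k$ is positive.

*Step 2. The total update of each row is bounded.* Take weights with any center and exponent $\gamma_{c_1}$, and let $E_k=\sum_j\psi_je_{k,j}^2$. By (6), (11) and (12),

$$\sum_j\psi_j(A^{\mathrm T}u_k)_j^2\le2D\alpha_kM_k\sum_i\psi_i|u_{k,i}|\le\frac{h_k}{2}\sum_i\psi_i|u_{k,i}| .$$

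Expanding $E_{k+1}$ and using (9) for the cross term gives

$$E_{k+1}\le E_k-\frac{h_k}2\sum_i\psi_i|u_{k,i}|.$$

By (7), $E_0\le K^2W_1$. Centering at each column gives $\|e_k\|_\infty\le K\sqrt{W_1}$, and so

$$M_k\le H\qquad\text{for all }k.\tag{13}$$

Let $k_*\le\infty$ be the first index with $M_k\le1/2$. For $k<k_*$ we have $h_k\ge\theta/(2\kappa)$. Centering at each row therefore gives

$$\sum_{k<k_*}|u_{k,i}|\le Y\qquad\text{for all }i.\tag{14}$$

Since $|u_{k,i}|\ge\omega h_k$ for $i\in\tau_k$, each row belongs to at most $2\kappa Y/(\theta\omega)$ of the blocks with $k<k_*$.

*Step 3. A large residual requires an earlier excess nearby.* Fix $q<k_*$ and a row $o$ with $d_o^q=M_q$. From now on, take weights with center $o$ and exponent $\gamma=\lambda/(12D)$. Let $\Psi$ be the diagonal matrix of the row weights. For $p\le q$, put

$$s=\min_{p\le k\le q}t_k\ge\frac\theta2,\qquad \xi_i=\max\{d_i^p-s,0\}.$$

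We claim that

$$\|\Psi\xi\|_2\ge2\delta\sqrt{W_2}.\tag{15}$$

For $p\le k\le q$ let $v_k=\sum_{l=p}^{k-1}u_l$, and let $y=\sum_{l=p}^{q-1}|u_l|$. Absolute values and inequalities between vectors are entrywise. Then $Gv_k=r_p-r_k$ and $|v_k|\le y$. Telescoping gives

$$Q:=\|A^{\mathrm T}\Psi v_q\|_2^2=\sum_{k=p}^{q-1}\left(2(\Psi u_k)^{\mathrm T}G\Psi v_k+\|A^{\mathrm T}\Psi u_k\|_2^2\right).$$

By (6), $|(G\Psi-\Psi G)v_k|\le3\gamma|G|\Psi y$. The row and column sums of $|G|$ are at most $D$, so its spectral norm is at most $D$. Also, $\|u_k\|_\infty\le\delta$ by (11) and (13). Since $6\gamma D=\lambda/2$, it follows that

$$Q\le2\sum_{k=p}^{q-1}\sum_i\psi_i^2u_{k,i}(r_{p,i}-r_{k,i})+\delta\sum_i\psi_i^2y_i+\frac\lambda2\|\Psi y\|_2^2 .\tag{16}$$

Call a nonzero update $u_{k,i}$, with $p\le k<q$, *aligned* if $\operatorname{sign}(u_{k,i})\,r_{p,i}\ge a_is/2$. Every update in this range satisfies $u_{k,i}r_{k,i}\ge a_is|u_{k,i}|$. Hence

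$$u_{k,i}(r_{p,i}-r_{k,i})\le\begin{cases}\xi_i|u_{k,i}|&\text{if the update is aligned},\\[2pt] -\dfrac{\theta}{4\kappa}|u_{k,i}|&\text{otherwise}.\end{cases}$$

Split $v_q=v'+v''$ and $y=y'+y''$, where $v'$ and $y'$ collect the aligned updates. With $S=\sum_i\psi_i^2y_i''$, inequality (16) and the Cauchy–Schwarz inequality give

$$Q+\frac{\theta}{2\kappa}S\le\left(2\|\Psi\xi\|_2+\delta\sqrt{W_2}\right)\|\Psi y\|_2+\frac\lambda2\|\Psi y\|_2^2 .\tag{17}$$

We now bound the left side from below. All aligned updates of row $i$ have the sign of $r_{p,i}$, so $|v'|=y'$. Since $\|e_p\|_\infty\le KH$, condition (8) holds for $u=\Psi v'$, $z=e_p$, $h=\theta/(4\kappa)$ and $c=c_2$. By (10) and $|v''|\le y''$,

$$\nu\|\Psi y'\|_2\le\|A^{\mathrm T}\Psi v'\|_2\le\sqrt Q+\|\Psi y''\|_2 .$$

By (14), $\|\Psi y''\|_2^2\le YS$. Thus $\nu\|\Psi y\|_2\le\sqrt Q+2\sqrt{YS}$, and the Cauchy–Schwarz inequality gives

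$$\lambda\|\Psi y\|_2^2\le Q+\frac{\theta}{2\kappa}S .$$

Together with (17), this yields

$$\|\Psi y\|_2\le\frac2\lambda\left(2\|\Psi\xi\|_2+\delta\sqrt{W_2}\right).\tag{18}$$

Row $o$ of $G$ has Euclidean norm at most $a_o$, and is supported where $\psi_i\ge1/2$. Hence $|(Gv_q)_o|\le2a_o\|\Psi y\|_2$, so that

$$M_q=d_o^q\le s+\xi_o+2\|\Psi y\|_2.$$

On the other hand, $M_q-s\ge(1-\theta)M_q\ge(1-\theta)/2$. Using $\xi_o\le\|\Psi\xi\|_2$, $\lambda\le1$ and (18), we obtain

$$22\,\delta\sqrt{W_2}=\frac{\lambda(1-\theta)}2\le9\|\Psi\xi\|_2+4\delta\sqrt{W_2}.$$

This proves (15).

*Step 4. Counting the iterations.* Call an index $p\le q$ *low for $q$* if

$$t_p\le\min_{p\le k\le q}t_k+\delta.$$

For such an index, $\xi_i\le\delta$ outside $\tau_p$ and $\xi_i\le H$ on $\tau_p$. Then (15) implies

$$\sum_{i\in\tau_p}\psi_i^2\ge\frac{\delta^2W_2}{H^2}.$$

The weights depend on $q$ but not on $p$. By Step 2, the sum of the left side over all $p\le q$ is at most $2\kappa YW_2/(\theta\omega)$. Consequently,

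$$\text{for each }q<k_*,\text{ at most }N/\omega\text{ indices are low for }q,\qquad N=\frac{2\kappa YH^2}{\theta\delta^2}.\tag{19}$$

Divide the indices $k<k_*$ into consecutive batches of length $B=\lceil\omega_0/\omega\rceil$, and discard a final incomplete batch. By (11)–(13), $|t_{k+1}-t_k|\le\delta\omega/(2\omega_0)$. Thus $t_k$ varies by at most $\delta/2$ within a batch. Define the *level* of a batch as $\lfloor(2/\delta)\min t_k\rfloor$, with the minimum taken over the batch. There are at most $J=\lfloor2H/\delta\rfloor+1$ levels.

Consider a finite run of consecutive batches, and let $q$ be its last index. In a batch whose level is the lowest in the run, every $t_p$ is within $\delta$ of the minimum over the run. All $B$ indices of that batch are therefore low for $q$. By (19), the lowest level occurs at most $N/(\omega B)\le N/\omega_0$ times in the run.

Deleting these batches leaves at most $1+N/\omega_0$ runs, each with fewer distinct levels. By induction on $j$, a run with at most $j$ distinct levels has at most $(1+N/\omega_0)^j-1$ batches. Since $B\le2\omega_0/\omega$, we conclude that

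$$k_*\le\frac T\omega,\qquad T=2\omega_0\left(1+\frac N{\omega_0}\right)^J .\tag{20}$$

The argument can be restarted from any iterate. So (13) and (20) give $M_k\le2H\,2^{-\omega k/T}M_0$. Finally,

$$\|e_k\|_\infty\le KM_k,\qquad \|e_k\|_2\le\kappa\sqrt m\,M_k,\qquad M_0\le\min\{\sqrt D\|e_0\|_\infty,\|e_0\|_2\}.\tag{21}$$

Hence (5) holds with $C=2H\max\{K\sqrt D,\kappa\}$. □

**Remark 1.** On $\mathcal A(\kappa,V)$, the factor in (3) is at least $1-\kappa^2|\tau_k|/m$, whereas $\rho$ depends on neither $m$ nor the blocks. The gain concerns the dependence on the size of the system, and the constants are large. For a fixed polynomial $V$, the quantities $C$, $1/\omega_0$ and $\ln T$ are bounded by polynomials in $\kappa$, $1/\eta$ and $1/(1-\eta)$. We do not prove a polynomial bound for $T$ itself.

**Remark 2.** The constants need not be known to run the method. Start with $\omega=1$ and work in rounds of at most $\omega^{-2}$ iterations. A round succeeds as soon as the largest distance is halved. If it fails, return to its starting point and halve $\omega$. By (20), no round fails once $\omega\le\omega_*:=\min\{\omega_0,1/T\}$. The failed rounds cost at most $2\omega_*^{-2}$ iterations in total, and each successful round costs at most $4\omega_*^{-2}$. Thus, under the hypotheses of Theorem 1 on $A$, $b$ and $\eta$, any $j$ halvings cost at most $(4j+2)\omega_*^{-2}$ iterations.

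For small $\eta$ and full row rank, a perturbation argument gives a much better factor. It also covers the original GGK method when $\kappa<\sqrt2$.

**Theorem 2.** *Let $A\in\mathcal A(\kappa,V)$ have full row rank, and let $\omega\in(0,1]$ satisfy $\omega\kappa^2<2$. Put*

$$\beta=\max\{1,\omega\kappa^2\},\qquad \mu=\max\{1-\beta\kappa^{-2},\ \beta-1\},\qquad K'=\sup_{l\ge0}\left(\frac{2\mu}{1+\mu}\right)^l\sqrt{V(2l+2)} .$$

*If $\sqrt\eta\le(1-\mu)/(4\beta\kappa K')$, then (5) holds with*

$$\rho=1-\frac{\omega(1-\mu)}{4\beta},\qquad C=\kappa K'\max\{K\sqrt{V(1)},\kappa\},$$

*where $K$ is defined in (7).*

**Proof.** Assume again that $\|A\|_2=1$. The spectrum of $G$ lies in $[\kappa^{-2},1]$, so $\omega\le\alpha_k\le\beta$ and $\|I-\beta G\|_2\le\mu<1$. With $\bar\mu=(1+\mu)/2$, define the norm

$$\|r\|_*=\sup_{l\ge0}\bar\mu^{-l}\|(I-\beta G)^lr\|_\infty .$$

Counting nonzero entries as in (7) gives $\|r\|_\infty\le\|r\|_*\le K'\|r\|_\infty$ and $\|Gr\|_*\le K'\|r\|_\infty$. By definition, $\|(I-\beta G)r\|_*\le\bar\mu\|r\|_*$. Now

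$$r_{k+1}=\left(1-\frac{\alpha_k}\beta\right)r_k+\frac{\alpha_k}\beta(I-\beta G)r_k+\alpha_kG(r_k-\zeta_k),$$

and $\|r_k-\zeta_k\|_\infty\le\theta M_k\le\theta\kappa\|r_k\|_*$. Therefore

$$\|r_{k+1}\|_*\le\left(1-\frac{\alpha_k(1-\mu)}{2\beta}+\alpha_k\theta\kappa K'\right)\|r_k\|_*\le\rho\|r_k\|_* .$$

It follows that $M_k\le\kappa K'\rho^kM_0$, and (21) gives the other estimates. □

## 3. Examples

The examples below are analyzed exactly, and no numerical experiments are used. In all of them $x_0=0$ and $\theta=\sqrt\eta$.

### 3.1. Examples with Sparse Matrices

We first show that the step must be shortened, however small $\eta$ is.

**Theorem 3.** *Let $\eta,\omega\in(0,1]$, $\omega\kappa^2>2$ and $V(R)=2R+1$. There are a constant $c>0$ and systems (1) with arbitrarily large $m$, with $A\in\mathcal A(\kappa,V)$ of full row rank, on which Algorithm 1 satisfies*

$$\|x_k-x^*\|_2^2\ge\tfrac12\|x_0-x^*\|_2^2\qquad\text{for all }k\le cm .$$

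**Proof.** Choose $s\in(0,1/2)$ with $(1-2s)\kappa^2>2/\omega$, and choose $t\in(1-s\omega/2,1]$ with $t\ge\theta$. The quantity

$$P=\frac{t^2g^2(2-\omega)}{\eta(\omega g-2)}$$

is continuous in $g>2/\omega$ and tends to infinity as $g\downarrow2/\omega$. Hence we can choose $g$ with $2/\omega<g<\min\{4/\omega,(1-2s)\kappa^2\}$ for which $P$ is a positive integer. Put $z=t\sqrt g/\theta$ and $\alpha=2/g\in(\omega/2,\omega)$. The definition of $P$ is equivalent to

$$\omega\,\frac{P+z^2}{P+gz^2}=\alpha .\tag{22}$$

Let $F$ be the $L\times(L+1)$ bidiagonal matrix with diagonal entries $\cos\varphi$ and superdiagonal entries $-\sin\varphi$, where $\sin\varphi\cos\varphi=s$. Then $FF^{\mathrm T}=\operatorname{tridiag}(-s,1,-s)$. Take

$$A=\operatorname{diag}(\sqrt g,F,\dots,F)$$

with $P$ copies of $F$, so that $m=PL+1$. The graph of $A$ is a union of paths, and the spectrum of $AA^{\mathrm T}$ lies in $[1-2s,g]$. Thus $A\in\mathcal A(\kappa,V)$. Let the first entry of $b$ be $z$, and let $b$ equal $(1,1-s\alpha,\dots,1-s\alpha)^{\mathrm T}$ on each copy of $F$.

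We claim that, for $k<L$, the first residual is $(-1)^kz$, and the residual at position $j$ of each copy is

$$\begin{cases}1-\alpha+s\alpha,&j<k,\\ 1-\alpha,&j=k,\\ 1,&j=k+1,\\ 1-s\alpha,&j>k+1.\end{cases}$$

This holds for $k=0$. If it holds for $k$, then $M_k=t/\theta$ and the threshold is $t$. The entries with $j\ne k+1$ lie in $[0,1-s\alpha]$, and $1-s\alpha<t\le1$. So $\tau_k$ consists of the first row and position $k+1$ of each copy, and (22) gives $\alpha_k=\alpha$. The step multiplies the first residual by $1-\alpha g=-1$. In each copy it subtracts $\alpha$ at position $k+1$ and adds $s\alpha$ at the neighboring positions. This proves the claim.

By (4), each of the first $L$ steps reduces the squared error by at most $2(P+z^2)$. Initially the squared error is at least $\|b\|_2^2/g\ge PL/(4g)$. At least half of it therefore remains for $k\le PL/(16g(P+z^2))$. The numbers $P,g,z$ do not depend on $L$, so the theorem follows. □

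Theorems 2 and 3 locate a threshold for the original GGK method. On the matrices of full row rank in $\mathcal A(\kappa,V)$, with $V(R)\ge2R+1$, it has a dimension-free rate in the sense of (5) for some fixed $\eta>0$ if $\kappa<\sqrt2$, and for no fixed $\eta>0$ if $\kappa>\sqrt2$.

**Example 1 (the term $\ln m$ is necessary).** Let $A=I$, and fix an integer $P>1/\eta$. Let $b$ consist of groups $j=0,\dots,L-1$, where group $j$ has $P^j$ entries equal to $P^{-j/2}$. While group $j$ is untouched, rule (2) selects no later group. After $k$ steps the groups $j\ge k$ are thus untouched, and

$$\|x_k-x^*\|_2^2\ge(1-k/L)\|x^*\|_2^2 .$$

Since $m\le P^L$, halving the squared error takes at least $\ln m/(2\ln P)$ iterations, whatever the step lengths.

The restriction $\eta<1$ is also needed. If $\eta=1$ and the entries of $b$ are distinct numbers in $[1,2]$, each step touches at most one new coordinate, so $\Omega(m)$ steps are required.

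**Example 2 (bounded degree cannot replace (H1)).** On a complete binary tree of depth $L$, let $(Sx)_v$ be the sum of $x$ over the children of $v$. Put $A=I-\frac35S$ and $b=\mathbf 1$. Each row and column has at most three nonzero entries, and $\|S\|_2\le\sqrt2$ gives $\operatorname{cond}(A)<13$.

Since $\alpha_k\le\sigma_{\min}^{-2}$, we have $\|x_{k+1}-x_k\|_\infty\le C'M_k$ for an absolute constant $C'$. Also $M_0=1$. The first estimate in (5) would therefore bound $\|x^*\|_\infty$ independently of $L$. But $x^*=\sum_l(\frac35S)^l\mathbf 1$ is at least $(6/5)^L$ at the root.

### 3.2. An Example with Dense Rows

Without (H1), under-relaxation need not remove the factor $m$. Let $\eta<1$ and $0<\omega<(1-\theta)^2/(1+\theta)^2$. Put $h=2/\theta$ and $\chi=h^2/L$. Let $A$ act on $(z,w)\in\mathbb R\times\mathbb R^L$ through the $m=L+2$ rows

$$w_1,\ \dots,\ w_L,\qquad \pm z+\frac hL\sum_jw_j .$$

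The eigenvalues of $A^{\mathrm T}A$ are $1$, $1+2\chi$ and $2$, so (H2) holds with $\kappa=\sqrt2$ for large $L$. Take $x^*=(z,\mathbf 1)$, where

$$z=h\sqrt{\frac{\omega(1+\chi)-2\chi}{2-\omega(1+\chi)}}.$$

For large $L$ we have $0<z/h<(1-\theta)/(1+\theta)$ and $\theta(h+z)>\sqrt{1+\chi}$. Hence the block consists exactly of the two dense rows, whose residuals are $h\pm z$. Direct calculation gives

$$A^{\mathrm T}\zeta_0=(2z,2\chi\mathbf 1),\qquad \alpha_0=\frac{\omega(h^2+z^2)}{2(z^2+\chi h^2)}=\frac1{1+\chi},\qquad x^*-x_1=\frac{1-\chi}{1+\chi}(-z,\mathbf 1).$$

By symmetry and homogeneity, the same happens at every step. The error norm contracts by exactly $(1-\chi)/(1+\chi)$, where $\chi=4/(\eta(m-2))$.

## 4. Conclusion

On consistent systems satisfying (H1) and (H2), a small constant relaxation parameter reduces the iteration bound of the GGK method from $O(m\ln(1/\epsilon))$ to $O(\ln(m/\epsilon))$ for every $\eta\in(0,1)$. The dependence on $m$ is optimal, and neither the under-relaxation nor the growth hypothesis can be omitted in general. The constant $T$ obtained here is exponential in a power of $\kappa$ for graphs of polynomial growth, and its true order remains open.
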